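\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Non-Adaptive Distributed Compression\\ When the Gateway Does Not Know the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider gathering $n$ uniformly distributed messages that are $k$-sparse, $k\ge4$, in a basis unknown to the encoders. The nodes of a random network of mean degree $d$ exchange data once and then forward packets to a gateway that does not know the graph. The load is the number of forwarded bits.
We first treat schemes in which nodes know only their incoming links, such as one-step Quantized Network Coding. For error below $\epsilon=2^{-L}$, vanishing failure probability and $d\le\epsilon n/e^2$, none of them asymptotically beats packet forwarding.
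We then give a scheme with one-bit packets that does compress, by using the knowledge of outgoing links.
Finally, we prove a matching lower bound, which holds even for nonlinear encoders that know the whole graph. For fixed $\epsilon\le1/2$ and polynomially small failure probability, the least load is $\Theta(n\min\{1,(k/d)\log(2n/k)\})$. For a small mean distortion and large enough degrees, we also find the order of the least load, and its leading constant for large $k$ at high resolution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we ask how many bits must be forwarded to a gateway to recover the correlated messages of a random network. The encoders do not know the correlation, and the gateway does not know the links.

Random binning \cite{SW} and random network coding \cite{Ho} can deliver correlated messages at the optimal rates. For sparse real messages, compressed sensing leads to schemes based on random linear measurements \cite{WGR,FME,NLcorr}. In the one-step Quantized Network Coding (QNC) of Nabaee and Labeau \cite{NLone,NL}, a few nodes forward quantized random combinations of the messages of their neighbors. For $n$ nodes, mean degree $d$ and sparsity $k$, the sufficient number of packets in \cite[Theorem 5.1]{NL} is of order $(n/d)k\log n$, if the bound $q'_{\max}$ on the transform coefficients is treated as a constant.\footnote{For messages uniform on $[-1,1]$ one has $kq'^2_{\max}\ge\E\|X\|_2^2=n/3$, so the expression in \cite{NL}, taken literally, exceeds $n$. We use no result of \cite{NL}.} From this bound, a load of order $\log n$ is claimed there, against order $n$ for packet forwarding.

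The decoder of \cite{NL} uses the measurement matrix. The coefficients of this matrix can be generated from a shared seed \cite{NLcorr}. Its support, however, is a part of the random graph, and the cost of reporting it is not included in the load. We study the same problem when the gateway has only the seed and the packets. For $k\ge4$ and one step of local exchange, we obtain the following.
\begin{itemize}
\item If each node knows only its incoming links, as in one-step QNC, then forwarding all messages is asymptotically optimal, including its constant. This holds for error below $\epsilon=2^{-L}$, vanishing failure probability and $d\le\epsilon n/e^2$, whatever headers are used (theorem~\ref{th:in}).
\item If each node knows its outgoing links, the gateway can compute a hash of all messages without learning the graph (theorem~\ref{th:scheme}).
\item For the type of guarantee in \cite[Theorem 5.1]{NL}, that is, fixed error $\epsilon\le1/2$ and failure probability $n^{-\gamma}$, the least load of any scheme is $\Theta(\min\{n,(n/d)k\log(2n/k)\})$. For a small mean distortion $D_0$ it is $\Theta((n/d)k\log(2n/(kD_0)))$, provided that $d/k$ exceeds a constant multiple of $\log^2(2n/k)+\log(1/D_0)$ (corollary~\ref{cor:main}).
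\end{itemize}
Thus the product of $n/d$ and $k\log(2n/k)$ is the true cost. No cut-set argument can show this, because a gateway that knows the graph needs only about their sum.

Unknown topology has been studied in non-coherent network coding \cite{KK,JKFA}, where the aim is to deliver whole source packets with little overhead. In sparse recovery with graph constraints, partially known topology is listed as an open question in \cite{WXMT}, for a different measurement model. The work closest to our scheme is the gradient code of Jahani-Nezhad and Maddah-Ali \cite{JM}, which computes a sum from arbitrarily placed data. Their converse concerns linear encoders and a prescribed sum, whereas our encoders are arbitrary and need not compute any given function. Our lower bound is related in spirit to random input allocation \cite{CCM} and symmetrization \cite{PVZ} in communication complexity. We know of no earlier lower bound of this product form for gathering sparse messages.

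Section~\ref{sec:model} sets up the model. In section~\ref{sec:in}, we compare one-step QNC with packet forwarding, and in section~\ref{sec:scheme} we describe the new scheme. The general lower bound is derived in section~\ref{sec:lower}, and section~\ref{sec:conc} concludes the paper.

\section{Network Model and Notation}
\label{sec:model}

The nodes are $1,\dots,n$, and the gateway is separate from them. In the directed graph $\mathcal G$, each ordered pair of distinct nodes is an edge independently with probability $p=d/n$. Node $u$ \emph{hears} $v$ if $u=v$ or there is an edge from $v$ to $u$. Logarithms are binary, $h$ is the binary entropy, and $4\le k\le n$ throughout.

A \emph{source} is a law of $X\in[-1,1]^n$, together with an orthonormal matrix $\phi$, such that every $X_v$ is uniform on $[-1,1]$ and $\phi^TX$ has at most $k$ non-zero entries. All parties share a random seed $\omega$. The variables $X$, $\mathcal G$ and $\omega$ are independent.

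In a \emph{scheme}, the output $M_u$ of node $u$ is any function of $\omega$, $\mathcal G$ and the exact messages of the nodes that $u$ hears. This function does not depend on the source. The gateway knows the source, but it observes only $\omega$ and $M=(M_1,\dots,M_n)$.

The seed assigns a prefix-free code to each node and declares some nodes \emph{scheduled}. A scheduled node forwards a non-empty codeword. Any other node either stays silent or forwards its $\lceil\log n\rceil$-bit address followed by a codeword. The \emph{load} $B$ is the supremum, over sources, of the expected number of forwarded bits. As in \cite{NL}, each forwarded bit is counted once, and the local exchange is not counted.

An unscheduled node that speaks with probability $\theta$ conveys $h(\theta)\le\theta\log n+(\log e)/n$ bits by this decision. Hence, for any input law under which the expected number of forwarded bits is at most $B$,
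\begin{equation}\label{eq:entropy}
H(M\mid\omega)\le\sum_uH(M_u\mid\omega)\le B+2.
\end{equation}

A scheme is \emph{$(\epsilon,\delta)$-accurate} if $\Prob(|X_v-\hat X_v|\ge\epsilon)\le\delta$ for every source and every $v$. We always take $0<\epsilon,\delta\le1/2$. It has \emph{mean distortion} $D_0$ if $\E|X_v-\hat X_v|\le D_0$ for every source and every $v$.

Sparse messages can look independent to the encoders. Let $K=\lfloor1/\epsilon\rfloor$. If $X$ is uniform on $[-1,1]^n$, write
\begin{equation}\label{eq:cube}
X_v=-1+2(x_v+F_v)/K,
\end{equation}
where $x$ is uniform on $\{0,\dots,K-1\}^n$ and $F$ is independent and uniform on $[0,1)^n$.

\begin{lemma}\label{lem:cube}
Run an $(\epsilon,\delta)$-accurate scheme of load $B$ on the input (\ref{eq:cube}). It forwards at most $B$ bits on average. Moreover, whenever $|S|\le k-3$ and $v\in S$,
\[
I(x_v;M\mid x_{S^c},\omega,F)\ge I_0:=(1-\delta)\log K-h(\delta).
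\]
\end{lemma}
\begin{proof}
Let $a_0,\dots,a_n$ be independent uniform points of the unit sphere in $\mathbb R^3$. Put $X_u=\langle a_u,a_0\rangle$ for $u\notin S$, and draw the messages in $S$ independently and uniformly. By Archimedes' theorem, $\langle a_u,a_0\rangle$ is uniform on $[-1,1]$ when either vector is fixed. Conditioning on $a_0$ shows that $X$ is uniform on the cube. Conditioning instead on $a=(a_1,\dots,a_n)$ gives a source, since $X$ then lies in a fixed subspace of dimension at most $k$. Averaging over $a$ proves the first claim.

Given $X_{S^c}$, the variable $a$ is independent of $(X_S,\mathcal G,\omega)$. An observer of $(X_{S^c},\omega,M)$ can therefore sample $a$ and run the decoder for that source. Given $F_v$, the possible values of $X_v$ are at least $2\epsilon$ apart, so $x_v$ is found with probability at least $1-\delta$. Fano's inequality finishes the proof.
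\end{proof}

\section{One-Step Quantized Network Coding and Packet Forwarding}
\label{sec:in}

We call a scheme \emph{incoming-only} if $M_u$ is a function of $\omega$ and the list of pairs $(v,X_v)$ that $u$ hears. One-step QNC is of this type, with its coefficients and forwarding decisions included in $\omega$. It remains so if the nodes attach headers describing their incoming links.

\begin{theorem}\label{th:in}
For $0<d<n$, every incoming-only $(\epsilon,\delta)$-accurate scheme satisfies
\[
B+2\ \ge\ n\big[(1-\delta)\log K-h(\delta)\big]\min\Big\{1,\frac{\ln(n/d)}{2+\ln K}\Big\}.
\]
\end{theorem}

The reason is that a packet cannot say much about a neighbor's message without also revealing the link.

\begin{lemma}\label{lem:link}
Let $x$ be uniform on $K\ge2$ values, and let $E$ be an independent Bernoulli$(p)$ variable, $0<p<1$. Let $V$ be discrete, and suppose that its law given $x$ and $E=0$ does not depend on $x$. Then
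\[
I(x;V)\le\sigma\,I(E;V\mid x),\qquad\sigma=\frac{2+\ln K}{\ln(1/p)}.
\]
\end{lemma}
\begin{proof}
We work in nats and compare the contributions of one value of $V$. Let $a$ be its probability given $E=0$, and $f(x)$ its probability given $x$ and $E=1$. Put $g=(1-p)a+pf$. The contribution to $I(x;V)$ is $\E[g\ln(g/\E g)]$. By the logarithmic Sobolev inequality for the uniform law on $K$ points \cite[Theorem A.1]{DS}, this is at most $\frac{K\ln(K-1)}{K-2}\mathbf{Var}\sqrt g$, with the constant read as $2$ for $K=2$. It is therefore at most $(2+\ln K)\,\E(\sqrt g-\sqrt a)^2$.

Let $\psi(t)=(1+t)\ln(1+t)-t$ and $t_0=(1-p)/p$. Where $g>0$, put $s=1-a/g\le1$, so that $f/g=1+st_0$. The contribution to $I(E;V\mid x)$ is
\[
\E\big[g\,\big(p\,\psi(st_0)+(1-p)\,\psi(-s)\big)\big].
\]
The function $\psi(t)/t^2=\int_0^1\frac{1-y}{1+ty}dy$ is decreasing, so
\[
p\,\psi(st_0)\ge s^2p\,\psi(t_0)=s^2\big(\ln(1/p)-1+p\big).
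\]
Both $s^2$ and $\psi(-s)$ are at least $(1-\sqrt{1-s})^2$; for the latter, use $\ln y\ge1-1/y$ at $y=\sqrt{1-s}$. The contribution is thus at least $\ln(1/p)\,\E(\sqrt g-\sqrt a)^2$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:in}]
Use the input (\ref{eq:cube}), and condition everything on $(\omega,F)$. Different nodes have independent incoming links, so the $M_u$ are independent given $x$. With $x_{-v}$ denoting $x$ without its $v$th entry, lemma~\ref{lem:cube} gives
\[
nI_0\le\sum_vI(x_v;M\mid x_{-v})\le\sum_u\sum_vI(x_v;M_u\mid x_{-v}).
\]
Fix $u$, and for $v\ne u$ let $E_v$ indicate the edge from $v$ to $u$. These indicators are independent of each other and of $x$, so lemma~\ref{lem:link} yields
\[
I(x_v;M_u\mid x_{-v})\le I(x_v;M_u\mid x_{-v},E_{<v})\le\sigma\,I(E_v;M_u\mid x,E_{<v}).
\]
By the chain rule, the sum over $v\ne u$ is at most $\sigma H(M_u\mid x)$. The term $v=u$ is at most $I(x;M_u)$. The total for node $u$ is therefore at most $\max\{1,\sigma\}H(M_u)$, and (\ref{eq:entropy}) completes the proof.
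\end{proof}

For $\epsilon=2^{-L}$ with an integer $L\ge1$, quantizing and forwarding every message has load $nL$. If $d\le\epsilon n/e^2$, $\delta\to0$ and $n\to\infty$, the theorem gives $B\ge(1-o(1))nL$. No incoming-only scheme then improves on forwarding to first order, even for $k=4$.

\section{One-Step Network Coding with Precoding}
\label{sec:scheme}

We now let each node use the list of its outgoing links, and choose what it sends so that the effect of the graph cancels. This is the principle of \cite{JM}. Solving a linear system on the available positions goes back to coding for memories with defects \cite{KT}. We combine these ideas with random binning. Let
\[
R=k\log\frac{8n^2}{k^2\epsilon},\qquad s=\Big\lceil\log\frac{4n}{\delta}\Big\rceil,\qquad r=\lceil R\rceil+s,\qquad m=\Big\lceil\frac nd\big(\sqrt{r+s}+\sqrt{2s}\big)^2\Big\rceil.
\]

\begin{theorem}\label{th:scheme}
If $m\le n$, there is a scheme of load $m$ such that $\Prob(\|X-\hat X\|_\infty\ge\epsilon)\le\delta$ for every source. Each link carries at most one bit in the local exchange, and each node forwards at most one bit. The nodes need to know only their own links.
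\end{theorem}
\begin{proof}
Let $\mathbf Q$ be the uniform quantizer with $K+1$ cells, whose error is below $\epsilon$. The \emph{pattern} $(\mathbf Q(X_v))_v$ is determined by at most $n/\epsilon$ threshold tests. On a $k$-dimensional subspace these tests have at most $(en/(k\epsilon))^k$ outcomes, by the standard count for hyperplane arrangements. There are at most $(en/k)^k$ supports, so a given $\phi$ allows at most $2^R$ patterns.

Nodes $1,\dots,m$ are scheduled; we call them relays. The seed contains independent uniform vectors of $\mathbb F_2^r$: one vector $\alpha_u$ for each relay, and one vector $g_v(q)$ for each node $v$ and quantizer value $q$. Node $v$ finds bits $y_{v,u}$ such that
\begin{equation}\label{eq:precode}
\sum_{u\le m:\ u\text{ hears }v}y_{v,u}\,\alpha_u=g_v(\mathbf Q(X_v)),
\end{equation}
and passes $y_{v,u}$ to relay $u$. If there is no solution, it passes zeros. Each relay forwards the parity $M_u$ of its bits. When all the systems (\ref{eq:precode}) are solvable,
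\[
\sum_{u\le m}M_u\alpha_u=\sum_{v=1}^ng_v(\mathbf Q(X_v)).
\]
The gateway computes the left side and outputs an allowed pattern with this hash value. The probability that a wrong pattern has the same hash as the true one is at most $2^{R-r}\le2^{-s}$.

The number of relays that hear $v$ dominates a binomial variable of mean $mp$, and $mp-\sqrt{2mps}\ge r+s$. By Chernoff's bound, it is below $r+s$ with probability at most $e^{-s}$. Moreover, $r+s$ uniform vectors fail to span $\mathbb F_2^r$ with probability at most $2^{-s}$. The total failure probability is at most $(2n+1)2^{-s}\le\delta$.
\end{proof}

\section{Load Analysis for General Schemes}
\label{sec:lower}

The lower bound needs little about the graph. A \emph{$b$-network} is a random graph whose law is invariant under relabeling of the nodes, and in which each node hears at most $b$ nodes. Schemes with $t$ rounds of local exchange are included, by letting a node hear all nodes that reach it within $t$ hops.

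\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, on a $b$-network, every $(\epsilon,\delta)$-accurate scheme with $\delta\le c$ satisfies
\begin{equation}\label{eq:lowA}
B\ge cn\min\Big\{1,\ \frac kb\Big(\log\frac1\epsilon+\log\min\Big\{\frac nk,\frac1\delta\Big\}\Big)\Big\}.
\end{equation}
If also $\epsilon\le c$, then
\begin{equation}\label{eq:lowB}
B\ge cn\min\Big\{1,\ \sqrt{\frac kb},\ \frac kb\log\frac nk\Big\}.
\end{equation}
Moreover, if $k\to\infty$, $\delta\to0$ and $B=o(n)$, then
\begin{equation}\label{eq:lowC}
B\ge(1-o(1))\,\frac nb\,k\log\lfloor1/\epsilon\rfloor.
\end{equation}
\end{theorem}

The idea is as follows. Deleting the packets of the nodes that hear $v$ removes all dependence on $X_v$. When $B\ll n$, the gateway cannot tell where a typical node is located. Deleting the packets around one \emph{random} location must then have nearly the same effect, for almost every node. These packets must carry essentially all the information, although they make up at most a fraction $b/n$ of the load.

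Generate $\mathcal G$ by drawing a copy $\Gamma$ of it on $n$ \emph{positions}, and placing node $v$ at position $\pi(v)$, where $\pi$ is a uniform permutation. Consider inputs in which $X_v$ is a function of $v$, $x_v$ and $\xi$. Here $x$ is uniform on $\mathbb Z_q^n$ for some $q\ge2$, and $\xi$ is independent of $x$. Assume that at most $B$ bits are forwarded on average.

Let $W$ be an independent uniform position. Let $Y$ consist of $(\omega,\xi,\Gamma,W)$ and the identity, position and packet of each sender that does \emph{not} hear position $W$. Put
\[
\beta=\frac{B+2}{n},\qquad\lambda=\frac{bB}{n},\qquad\Phi(t)=t+(t+1)\log(t+1)-t\log t.
\]
A binary string of mean length at most $t$ has entropy at most $\Phi(t)$, since the geometric law maximizes the entropy of its length. We have $\Phi(t)\sim t$ as $t\to\infty$, and $t=\Omega(\Phi(t))$ whenever $\Phi(t)\ge1/2$.

We write $e_i$ for the $i$th unit vector and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds $\TV\le\Hel$ and $\Hel^2\le\min\{\KL,2\TV\}$, where $\TV$ is total variation and $\KL$ is relative entropy.

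\begin{lemma}\label{lem:erase}
We have $H(M\mid Y)\le\Phi(\lambda)$. Moreover, for an independent uniform node $i$ and any $a\in\mathbb Z_q$, the laws of $(i,x,Y)$ and $(i,x+ae_i,Y)$ satisfy $\Hel^2\le40\beta$.
\end{lemma}
\begin{proof}
Each sender hears $W$ with probability at most $b/n$, so the packets missing from $Y$ have mean total length at most $\lambda$. Concatenate them, starting with those of the scheduled nodes in order. Given $Y$, this string determines $M$, which proves the first claim.

For the second, we use the inequality of Carlen, Lieb and Loss \cite{CLL}: for a uniform permutation $\pi$ and non-negative functions $f_j$, one has $\E\prod_jf_j(\pi(j))\le\prod_j(\E f_j(\pi(j))^2)^{1/2}$. Let $\mu$ be any law on permutations, and let $f_j^2$ be the density of its $j$th marginal $\mu_j$ with respect to the uniform law. The variational formula for relative entropy then gives
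\begin{equation}\label{eq:cll}
\sum_j\KL(\mu_j\,\|\,\mathrm{uniform})\le2\,\KL(\mu\,\|\,\mathrm{uniform}).
\end{equation}

Let $\mathcal A$ be the set of senders, so that $\E|\mathcal A|\le B$. Put $V=(\omega,\xi,\Gamma,x,M,\pi|_{\mathcal A})$. By (\ref{eq:entropy}), $I(\pi;M\mid\omega,\xi,\Gamma,x)\le B+2$. By the chain rule, the law of $\pi|_{\mathcal A^c}$ given $V$ therefore has mean relative entropy at most $B+2$ from a uniform bijection onto the remaining positions.

The uniform laws on the remaining positions and on all positions satisfy $\Hel^2\le2|\mathcal A|/n$. Apply (\ref{eq:cll}) and the triangle inequality for $i\notin\mathcal A$, and the trivial bound $\Hel^2\le2$ for $i\in\mathcal A$. We obtain
\[
\Hel^2\big((i,V,\pi(i)),\,(i,V,W)\big)\le\frac{4(B+2)+4\E|\mathcal A|+2\E|\mathcal A|}{n}\le10\beta.
\]
Now $Y$ is a function of $(V,W)$. Let $Y'$ be the same function of $(V,\pi(i))$. It involves only the outputs of nodes that do not hear $i$, so it does not depend on $x_i$. Thus $(i,x,Y')$ and $(i,x+ae_i,Y')$ have the same law. The triangle inequality now gives $\Hel\le2\sqrt{10\beta}$ for the two laws in the statement.
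\end{proof}

We will use the following continuity bound. If $J$ takes $N$ values and two laws of $(J,V)$ are within total variation $\tau\le1/2$, then their values of $H(J\mid V)$ differ by at most $\tau\log N+h(\tau)$. To see this, couple the laws optimally and condition on whether the two samples agree.

\begin{lemma}\label{lem:count}
Let $J=(J_1,\dots,J_\ell)$ be uniform on $\{1,\dots,N\}^\ell$ and independent of $(Z,\omega,\xi)$, for some random variable $Z$. Suppose that for every $g$:
\begin{enumerate}
\item[(i)] $I(J_g;M\mid Z,\omega,\xi)\ge\iota$;
\item[(ii)] the law of $(J,Z,Y)$ is within total variation $\tau\le1/2$ of one in which $J_g$ is uniform and independent of $(J_{-g},Z,Y)$.
\end{enumerate}
Then $\Phi(\lambda)\ge\ell\,(\iota-\tau\log N-h(\tau))$.
\end{lemma}
\begin{proof}
We have
\[
\Phi(\lambda)\ge H(M\mid Y)\ge I(J;M\mid Z,Y)\ge\sum_g\big[H(J_g\mid J_{-g},Z,Y)-H(J_g\mid Z,\omega,\xi,M)\big].
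\]
The first entropy in the sum is at least $(1-\tau)\log N-h(\tau)$, and the second is at most $\log N-\iota$.
\end{proof}

To obtain the factor $\log(n/k)$, we need a source in which changing a few messages conveys many bits. Let $\ell=k-3$ and $\nu=\lfloor n/\ell\rfloor$, and take integers $N\ge4$ and $w\ge1$ with $Nw<\nu$. The \emph{table experiment} is the following.

Let $x$ be uniform on $\mathbb Z_2^n$, let $\xi=U$ be uniform on $[-1,1]$, and put $X_v=U(-1)^{x_v}$. Independently, choose $\ell$ disjoint groups of $\nu$ nodes uniformly at random. In group $g$, fill an $N\times w$ table with distinct random nodes, and choose a uniform row number $J_g$. Let $z$ be $x$ with the bits in the $\ell$ chosen rows flipped. Finally, let $Z$ consist of the groups, the tables and $z$. Since $x$ is uniform, $J$ is independent of $(Z,\omega,U)$.

\begin{lemma}\label{lem:table}
Given $Z$, the law of $X$ is a source. If $Nw+2<\nu$, this remains true when $z_i$ and $z_{i'}$ are omitted from $Z$, for two specified nodes $i,i'$ outside the tables. Moreover, condition (ii) of lemma~\ref{lem:count} holds with $\tau=7\sqrt{w\beta}$, whenever this is at most $1/2$.
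\end{lemma}
\begin{proof}
Every $X_v$ is uniform, being $U$ times an independent sign. Consider one group, with $i,i'$ removed in the second case, and let $\nu'>Nw$ be its size. The $N$ possible sign vectors $t_1,\dots,t_N$ on this group are at pairwise Hamming distance $2w$. Hence $\|t_j\|_2^2=\nu'$ and $\langle t_j,t_{j'}\rangle=\nu'-4w>0$ for $j\ne j'$. Families with the same Gram matrix differ by an isometry, and $\nu'\ge N+1$. So there are orthonormal vectors $f_0,\dots,f_N$, supported on the group, with
\[
t_j=\sqrt{\nu'-4w}\,f_0+2\sqrt w\,f_j,\qquad1\le j\le N.
\]
Add up the terms $\sqrt{\nu'-4w}\,f_0$ of all groups and the fixed signs outside the groups. The result is one fixed vector, orthogonal to every $f_j$ with $j\ge1$. Thus $X$ is $(\ell+1)$-sparse in a fixed orthonormal basis. In the second case, the vectors $e_i,e_{i'}$ are orthogonal to all of these and raise the sparsity to at most $\ell+3=k$.

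In particular, at most $B$ bits are forwarded on average, and lemma~\ref{lem:erase} applies. Let $\Psi(x)$ be the square root of the density of $Y$ given $x$, with respect to the law of $Y$. Let $\hat\Psi(S)$ be its $L^2$-valued Fourier--Walsh coefficients. The chosen row $A$ of group $g$ is a uniform set of $w$ nodes, independent of $(x,Y)$. Since $\Prob(|S\cap A|\text{ odd})\le w|S|/n$,
\[
\E\|\Psi(x)-\Psi(x+1_A)\|^2=4\sum_S\Prob(|S\cap A|\text{ odd})\|\hat\Psi(S)\|^2\le w\,\E\|\Psi(x)-\Psi(x+e_i)\|^2\le40w\beta,
\]
where $i$ is now a uniform node. So generating $Y$ from $x+1_A$ instead of $x$ changes the law of $(J,Z,Y)$ by at most $7\sqrt{w\beta}$ in total variation. But $x+1_A$ is a function of $(Z,J_{-g})$, which proves (ii).
\end{proof}

When $\delta$ is small, the gateway can read $J_g$ from its estimates. For constant $\delta$, the accuracy requirement does not ask it to find $J_g$. The next lemma shows that it must learn about $J_g$ anyway.

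\begin{lemma}\label{lem:hard}
Let $\eta=10^{-4}$. There is an absolute constant $w_0\ge20/\eta$ with the following property. If $\epsilon,\delta\le\eta/3$, $w_0\le w\le\frac14\log\nu$ and $N=2^w$, then every $(\epsilon,\delta)$-accurate scheme satisfies $I(J_g;M\mid Z,\omega,U)\ge\eta w/5$ in the table experiment, for every $g$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:lower}]
Take $c\le0.01$. Lemma~\ref{lem:cube} gives $\Phi(B)\ge H(M\mid\omega)\ge I_0\ge1/2$. Hence $B=\Omega(1)$ and $\beta=O(B/n)$. We may assume that $7\sqrt\beta\le0.01$, since otherwise $B=\Omega(n)$.

\emph{The resolution term.} Use the input (\ref{eq:cube}), with $q=K$ and $\xi=F$. Let $S=(S_1,\dots,S_\ell)$ be an independent uniform tuple of distinct nodes. Put $J_g=x_{S_g}+1$ and $Z=(S,x_{S^c})$. By lemma~\ref{lem:cube}, condition (i) holds with $\iota=I_0$. By lemma~\ref{lem:erase}, with $i=S_g$ and a uniform $a$, condition (ii) holds with $\tau=7\sqrt\beta$. Therefore
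\[
\Phi(\lambda)\ge(k-3)\big[(1-\delta-\tau)\log K-h(\delta)-h(\tau)\big].
\]
This proves (\ref{eq:lowC}). The bracket is at least $0.8\log K$, so we also obtain
\begin{equation}\label{eq:base}
\lambda=\Omega(k\log(1/\epsilon)).
\end{equation}

\emph{Proof of (\ref{eq:lowA}).} Let $w=1$ and $N=\min\{\nu-1,\lfloor1/(4\delta)\rfloor\}$. If $N<2^{32}$, then $\min\{n/k,1/\delta\}$ is bounded and (\ref{eq:base}) suffices. Otherwise, run the table experiment and apply the decoder for the source determined by $Z$. With probability at least $1-\epsilon-N\delta\ge1/4$, we have $|U|\ge\epsilon$ and all $N$ messages in table $g$ are estimated with error below $\epsilon$. The signs of these estimates, with $U$ and $z$, then determine $J_g$. By Fano's inequality, (i) holds with $\iota=\frac14\log N-1$. Lemmas~\ref{lem:count} and \ref{lem:table} give $\Phi(\lambda)\ge\frac18\ell\log N$. Together with (\ref{eq:base}), this proves (\ref{eq:lowA}).

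\emph{Proof of (\ref{eq:lowB}).} Let $w=\lfloor\min\{\frac14\log\nu,(\eta/70)^2/\beta\}\rfloor$ and $N=2^w$. If $w<w_0$, then either $B=\Omega(n)$, or $n/k$ is bounded and (\ref{eq:base}) suffices. Otherwise, lemmas~\ref{lem:table} and \ref{lem:hard} allow $\tau=\eta/10$ and $\iota=\eta w/5$. Lemma~\ref{lem:count} gives $\Phi(\lambda)\ge\ell\eta w/20$, and hence
\[
\frac{bB}{n}=\Omega\Big(k\min\Big\{\log\frac nk,\ \frac nB\Big\}\Big).
\]
Solving for $B$ gives (\ref{eq:lowB}).
\end{proof}

We return to the random graph of section~\ref{sec:model}.

\begin{corollary}\label{cor:main}
Let $4\le k\le n$ and $1\le d\le n$.
\begin{enumerate}
\item[(a)] Fix $\epsilon\le1/2$ and $\gamma>0$. For large $n$, uniformly in $k$ and $d$, the least load of an $(\epsilon,n^{-\gamma})$-accurate scheme is
\[
\Theta\Big(\min\Big\{n,\ \frac nd\,k\log\frac{2n}k\Big\}\Big).
\]
\item[(b)] There is an absolute constant $C$ such that, if $D_0\le1/C$ and $d\ge Ck(\log^2(2n/k)+\log(1/D_0))$, the least load for mean distortion $D_0$ is
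\[
\Theta\Big(\frac nd\,k\log\frac{2n}{kD_0}\Big).
\]
\item[(c)] If $k\to\infty$, $\log(1/D_0)/\log(2n/k)\to\infty$ and $k\log(1/D_0)=o(d)$, the least load for mean distortion $D_0$ is $(1+o(1))(n/d)k\log(1/D_0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
With probability at least $1-1/n$, every node hears at most $b=d+O(\sqrt{d\log n}+\log n)$ nodes. Conditioning on this event gives a $b$-network, and multiplies $B$ and $\delta$ by at most $n/(n-1)$. Note also that $k\log(2n/k)\ge\log n$.

In (a), the lower bound is (\ref{eq:lowA}). Indeed, $b=O(d)$ if $d\ge\log n$, and otherwise (\ref{eq:lowA}) gives $\Omega(n)$. The upper bound is theorem~\ref{th:scheme} if $m\le n$, and packet forwarding otherwise.

For the upper bounds in (b) and (c), apply theorem~\ref{th:scheme} with $\epsilon=D_0/2$ and $\delta=D_0/4$, keeping the estimates in $[-1,1]$. In both cases $m\le n$, and in (c) we have $s=o(R)$ and $R\sim k\log(1/D_0)$. For the lower bounds, Markov's inequality shows that mean distortion $D_0$ implies $(\epsilon,D_0/\epsilon)$-accuracy. In (b), take $\epsilon=\sqrt{D_0}$ and combine (\ref{eq:lowA}) with (\ref{eq:lowB}). In (c), take $\epsilon=D_0\log(1/D_0)$ and use (\ref{eq:lowC}), where now $b\sim d$ and the least load is $o(n)$.
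\end{proof}

For comparison, suppose that the gateway knows the graph. Ordinary sparse parity hashing is then enough. Each of $m\le n$ relays forwards the parity of independent one-bit hashes of the quantized messages it hears. A pattern that differs from the true one at $j$ nodes gives the same packets with probability at most $\exp(-m\min\{pj,1\}/4)$. There are at most $(n/\epsilon)^j$ such patterns, and at most $2^R$ patterns in all. By the union bound, some $m=O(R+(n/d)\log(n/(\epsilon\delta)))$ suffices, provided that it is at most $n$. For $k=d=\sqrt n$ and the guarantee of part (a), the load is therefore $O(\sqrt n\log n)$ with knowledge of the graph, and $\Theta(n)$ without it.

\section{Conclusion}
\label{sec:conc}

We have studied non-adaptive compression of sparse messages for a gateway that does not know the network. For $k\ge4$, fixed accuracy and polynomially small failure probability, one step of local coding reduces the load to $o(n)$ exactly when $d/(k\log(2n/k))\to\infty$. A load of order $\log n$ requires both $k=O(1)$ and $d=\Omega(n)$. Schemes that use only incoming links, including one-step QNC, have linear load under this guarantee whenever $d\le n/2$.

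Two questions remain. For fixed mean distortion and $k\ll d\ll k\log^2(n/k)$, our bounds do not match, and we do not know whether the term $n\sqrt{k/d}$ in (\ref{eq:lowB}) can be achieved. Also, the decoder of theorem~\ref{th:scheme} uses exhaustive search, and we do not know an efficient decoder with the same load.

\section*{Appendix: Proof of lemma~\ref{lem:hard}}

Fix a group. Write $T$ for its table, $T_j$ for the rows, $J$ for the chosen row number, and $A=(A_1,\dots,A_w)=T_J$. Let $i,i'$ be two distinct random nodes of the group outside $T$. Let $V$ consist of $\omega$, $U$, $M$, $z$, the groups and the other tables. We must bound $I(J;V,T)$ from below. All $o(1)$ terms refer to $w\to\infty$ and are uniform in the other parameters.

By lemma~\ref{lem:table}, the law of $X$ is still a source when $z_i$ and $z_{i'}$ are withheld. Its decoder and the sign of $U$ give a rule that guesses $(x_i,x_{i'})=(z_i,z_{i'})$ from $T$, $i$, $i'$ and the rest of $V$. This rule errs with probability at most $\epsilon+2\delta\le\eta$.

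From now on, let $i$, $i'$ and the entries of $T$ be \emph{independent} uniform nodes of the group, with flips added modulo two. This changes the experiment by at most $(Nw+2)^2/\nu=o(1/w)$ in total variation, since $\nu\ge2^{4w}$. The error of the rule and $I(J;V,T)$ therefore change by $o(1)$. Define
\[
\Lambda(a)=\nu^w\,\Prob(A=a\mid V),\qquad\theta=\Prob\big(\Lambda(A)>\sqrt N\big).
\]
We claim that $\theta>\eta$. Suppose instead that $\theta\le\eta$.

\emph{Step 1: the table is not needed.} Given $V$, the table has density $N^{-1}\sum_j\Lambda(T_j)$ with respect to a uniform table. Split $\Lambda$ according to whether it exceeds $\sqrt N$, as in the soft covering argument of \cite{HV}. Under a uniform table, the large part contributes $\theta$ to the mean of this density. The average of the small parts has conditional variance at most $N^{-1/2}$. Hence $(V,T)$ is within total variation $\theta+N^{-1/4}$ of $V$ with a fresh uniform table. Running the rule with such a table recovers $(z_i,z_{i'})$ from $i$, $i'$ and the rest of $V$ alone, with error at most $2\eta+o(1)$.

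\emph{Step 2: each flipped node can be recognized.} Fix $t$, and let $A',A''$ be fresh uniform nodes of the group. Suppose that we are given $V$ and the nodes $A_t,A'$ in random order, as $(i,i')$. Put $z'=z+e_{A''}$ and $z''=z'+e_{A_t}$. Replacing $z$ by $z''$ preserves the law of $V$. Given the groups, it also makes $V$ independent of $(A_t,A')$.

We can compute $z'$, which agrees with $z''$ outside $\{i,i'\}$. The rule of step 1 therefore recovers $(z''_i,z''_{i'})$, and comparison with $z'$ reveals $A_t$. Allowing for the event $A_t=A'$, this test finds the order of the pair with error at most $3\eta$, for large $w$.

Let $\rho_t(a)=\nu\,\Prob(A_t=a\mid V,A_{>t})$ and $\mu_t=\Prob(\rho_t(A_t)\le16\mid V,A_{>t})$. Given $(V,A_{>t})$, the best test for the order has error
\[
\tfrac12\,\E_{a,a'}\min\{\rho_t(a),\rho_t(a')\}\ge\mu_t^2/32,
\]
where $a,a'$ are independent and uniform. Here we used $\min\{y,y'\}\ge yy'/16$ for $y,y'\in[0,16]$. It follows that $\E\mu_t\le\sqrt{96\eta}<1/4$.

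\emph{Step 3: a contradiction.} Since $y\log(1/y)\le1$, the negative part of $\log\rho_t(A_t)$ has mean at most $1$. Thus $\E\min\{\log\rho_t(A_t),4\}\ge4\cdot\frac34-1=2$. The sum of these $w$ truncated terms is at most $4w$ and has mean at least $2w$, so it is at least $w$ with probability at least $1/3$. As $\Lambda(A)=\prod_t\rho_t(A_t)$ and $N=2^w$, we get $\theta\ge1/3$. This contradiction proves the claim.

\emph{Step 4: information about the row number.} The posterior probability of the true value of $J$, given $(V,T)$, is $P=\Lambda(A)/\sum_j\Lambda(T_j)$. Given $(V,A,J)$, the other rows are uniform, so $\sum_{j\ne J}\Lambda(T_j)\le2N$ with probability at least $1/2$. By the claim, with probability at least $\eta/2$,
\[
NP\ge\frac{N\sqrt N}{\sqrt N+2N}\ge\frac{\sqrt N}{3}.
\]
The negative part of $\log(NP)$ again has mean at most $1$. Therefore
\[
I(J;V,T)=\E\log(NP)\ge\frac\eta2\Big(\frac w2-2\Big)-1.
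\]
For a large enough $w_0$, this exceeds $\eta w/5$ by more than the $o(1)$ lost in changing the experiment, and the lemma is proved. \qed

\end{document}
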